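\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp Nash approximation and the limits of reflection\\ in a two sided ergodic singular control game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ergodic mean-field game of Christensen, Mordecki and Oli\'u, each player steers a linear diffusion with two monotone controls. When the running cost is the distance to the market, reflecting equilibria are known to be $O(N^{-1/2})$-Nash equilibria of the $N$-player game. Under the unimodality and growth assumptions of that model, we determine exactly when this order is attained. For a pair of barriers solving the equilibrium equations, the best gain from a deviation is $o(N^{-1/2})$, is of exact order $N^{-1/2}$, or has a positive limit, according to the sign of an explicit tail integral. All three cases occur for $dX=(1+X^2)\,dW$. The bound $o(N^{-1/2})$ cannot be improved, even for unit volatility and Lipschitz drift. The third case shows that the optimality theorem stated for reflecting controls needs a further hypothesis, and we find the sharp one. For a given positive volatility $\sigma$, the best pair of barriers is optimal for all drifts and costs allowed by the model if and only if the solution of $dX=\sigma(X)\,dW$ is a true martingale.
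\end{abstract}

\section{Introduction}
Mean-field games, introduced by \citet{HMC} and \citet{LL}, replace a large population by a deterministic aggregate. The usual justification is that the resulting strategies leave each of $N$ players little to gain by deviating; see \citet{CD}. We call the largest such gain the \emph{Nash gap} and denote it by $\epsilon_N$.

We study the model of \citet{CMO}, referred to below as CMO. A player pushes a diffusion with locally Lipschitz coefficients up and down at proportional costs, and minimizes a long-run average. \citet{Alvarez} found the best pair of reflecting barriers. CMO state that this pair is optimal among all c\`adl\`ag controls, and deduce two equations for the equilibria of the game. For the ``follow the market'' cost $|x-y|$, their proof of Theorem 5.2(ii) gives, at an equilibrium with barriers $a<b$,
\begin{equation}\label{cmo}
\epsilon_N\le \frac{2(b-a)}{\sqrt{N-1}}.
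\end{equation}
We ask how far these results can be taken. The answer depends on a single quantity $\Delta$, defined in \eqref{Delta}. It compares the cost of keeping a barrier with the cost of the excursions that the barrier prevents.

Our first results concern the control problem. We prove that Alvarez's barriers are optimal if and only if $\Delta\ge0$ (Theorem \ref{T:test}). This can fail under the hypotheses of CMO. For
\[
dX_t=(1+X_t^2)\,dW_t,\qquad c(x)=|x|,\qquad\text{unit control costs }\pi/4,
\]
the best barriers cost $1$ per unit of time, while doing nothing costs $2/\pi$. A volatility admits no such example exactly when the driftless diffusion is a true martingale (Theorem \ref{T:martingale}).

Our main results concern the bound \eqref{cmo}. For the cost $|x-y|$ and any solution of the equilibrium equations, Theorem \ref{T:main} states that
\[
\epsilon_N=o(N^{-1/2})\ \text{ if }\Delta>0,\qquad
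\epsilon_N\asymp N^{-1/2}\ \text{ if }\Delta=0,\qquad
\lim_N\epsilon_N>0\ \text{ if }\Delta<0 .
\]
Thus \eqref{cmo} can be improved at every equilibrium with $\Delta>0$, and at no other. The improvement can be arbitrarily small, even for unit volatility and Lipschitz drift (Theorem \ref{T:slow}). The lower bounds in the case $\Delta=0$ and in Theorem \ref{T:slow} come from one deviation: the player relaxes the upper barrier when the others are on average above their mean. This correlates the player's state with the Gaussian fluctuations of the market.

Ergodic singular control was solved for Brownian motion by \citet{K}, and for diffusions, under various hypotheses, by \citet{JZ}, \citet{We} and \citet{KXYZ}. Weerasinghe also finds inaction to be optimal, under different assumptions on the drift. Our example has no drift and relies on a strict local martingale. Such processes are known to invalidate standard arguments in option pricing \citep{CH,ET}, and the integral test that detects them is that of \citet{Ko}. For games with singular controls, \citet{CG} obtain the rate $O(N^{-1/2})$ in a discounted model, and \citet{CDF} and \citet{DFT} prove approximation theorems in ergodic models. These are upper bounds. We know of no earlier lower bound for the Nash gap of an ergodic singular control game.

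Section \ref{S:control} treats the control problem and Section \ref{S:mfg} the mean-field game. Section \ref{S:examples} gives explicit examples. Section \ref{S:nash} contains the results on the Nash gap.

\section{Control problem}\label{S:control}
We first recall the solution within reflecting controls, and then decide when it solves the full problem. The letter $K$ denotes a finite constant that may change from line to line.

\subsection{Diffusion and reflecting controls}
Let $\mu\colon\R\to\R$ and $\sigma\colon\R\to(0,\infty)$ be locally Lipschitz. Let $W$ be a Brownian motion for a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. A control $\eta=(U,D)$ is a pair of adapted, right continuous, non-decreasing processes with $U_{0^-}=D_{0^-}=0$. It is \emph{admissible}, written $\eta\in\A$, if $\E(U_t+D_t)<\infty$ for all $t$ and the solution of
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+dU_t-dD_t,\qquad X_{0^-}=x,
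\]
does not explode. Controls may depend on $x$, as reflecting controls do.

If $\mu$ grows at most linearly, as in Sections \ref{S:examples} and \ref{S:nash}, non-explosion from every starting point is automatic, and $\E|X_t|<\infty$. To see this, apply It\^o's formula and Gronwall's lemma to a smooth positive function equal to $|x|$ for $|x|\ge1$.

The scale density, its reciprocal and the speed density are
\[
S'(x)=\exp\Big(-\int_0^x\frac{2\mu(t)}{\sigma^2(t)}\,dt\Big),\qquad s=\frac1{S'},\qquad m'=\frac{2s}{\sigma^2}.
\]
With $\LL u=\frac12\sigma^2u''+\mu u'$ we have
\begin{equation}\label{ident}
s'=\mu\,m',\qquad (su')'=(\LL u)\,m'.
\end{equation}
The following is Assumption 2.3 of CMO for a cost of one variable.

\begin{assumption}\label{A}
The function $c\colon\R\to[0,\infty)$ is continuous, $q_u,q_d>0$, and $c(x)\ge\alpha|x|-K$ for some $\alpha>0$. Each of the functions
\[
\pi_1=c+q_d\mu,\qquad \pi_2=c-q_u\mu
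\]
decreases strictly up to a point $x_i$ and increases strictly after it. Moreover $\pi_1(\infty)=\pi_2(-\infty)=\infty$.
\end{assumption}

Since both $\pi_i$ are bounded below, $|\mu|\le K(1+c)$. Put
\[
J_T(\eta)=\E_x\Big(\int_0^Tc(X_t)\,dt+q_uU_T+q_dD_T\Big),\qquad
J(\eta)=\limsup_{T\to\infty}\frac{J_T(\eta)}T,
\]
and $G=\inf_{\A}J$. An initial jump does not change $J$, so $G$ does not depend on $x$.

\begin{theorem}[\citealp{Alvarez}; Theorem 2.6 in CMO]\label{T:alvarez}
Let Assumption \ref{A} hold. For the control that reflects $X$ in $[a,b]$, the average $J_T/T$ converges to
\[
C(a,b)=\frac{1}{m(a,b)}\Big(\int_a^bc\,dm+q_us(a)+q_ds(b)\Big).
\]
The function $C$ has a unique minimizer. It is the only pair $a<b$ such that
\begin{equation}\label{foc}
\pi_2(a)=\pi_1(b)=C(a,b),
\end{equation}
and it satisfies $a<x_2$ and $b>x_1$.
\end{theorem}

\subsection{Optimality within $\A$}
From now on $(a,b)$ solves \eqref{foc} and $\lambda=C(a,b)$. Define
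\begin{equation}\label{Delta}
\Delta_+=\int_b^\infty(c-\lambda)\,dm-q_ds(b),\qquad
\Delta_-=\int_{-\infty}^a(c-\lambda)\,dm-q_us(a),
\end{equation}
and $\Delta=\min(\Delta_+,\Delta_-)$. These quantities lie in $(-\infty,\infty]$. The change of variable $x\mapsto-x$ exchanges $\Delta_+$ and $\Delta_-$, so we give arguments for the upper barrier only.

\begin{theorem}\label{T:test}
Under Assumption \ref{A}, reflection in $[a,b]$ is optimal within $\A$ if and only if $\Delta\ge0$.
\end{theorem}

\begin{theorem}\label{T:martingale}
For a locally Lipschitz $\sigma>0$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] $G=\lambda$ for all $\mu,c,q_u,q_d$ satisfying Assumption \ref{A}.
\item[\rm(b)] $G=\lambda$ for $\mu=0$, $c(x)=|x|$ and all $q_u=q_d>0$.
\item[\rm(c)] $\int_0^\infty x\,\sigma^{-2}(x)\,dx=\int_{-\infty}^0|x|\,\sigma^{-2}(x)\,dx=\infty$.
\item[\rm(d)] The solution of $dX=\sigma(X)\,dW$ is a martingale.
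\end{itemize}
When they hold, $\Delta>0$ for all data satisfying Assumption \ref{A}.
\end{theorem}

The proofs use three lemmas, which are needed again in Section \ref{S:nash}.

\begin{lemma}[Verification]\label{L:ito}
{\rm(a)} Let $u,e\in C^1(\R)$ have Lipschitz, compactly supported derivatives. Let $z$ be a bounded adapted process with absolutely continuous paths and bounded derivative $\dot z$. Put $\Phi_t=u+z_te$. If $-q_u\le\Phi_t'\le q_d$ for all $t$, then every $\eta\in\A$ satisfies
\[
J_T(\eta)\ge\E\int_0^T(c+\LL\Phi_t+\dot z_te)(X_t)\,dt-2\|\Phi\|_\infty .
\]
{\rm(b)} Let $I$ be a closed interval, possibly unbounded. Let $u\in C^2(I)$ be bounded below, with $\LL u+c\le\lambda'$ on $I$ for some $\lambda'\ge0$. Suppose that, after a deterministic initial jump, $\eta$ is continuous and keeps $X$ in $I$ without explosion. Suppose also that $U$ then increases only when $u'(X)=-q_u$, and $D$ only when $u'(X)=q_d$. Then $\eta\in\A$ and $J(\eta)\le\lambda'$.
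\end{lemma}
\begin{proof}
(a) It\^o's formula holds for functions with absolutely continuous derivative \citep[Theorem IV.71]{Pr}. As $\sigma>0$, the process spends no time in Lebesgue null sets, so second derivatives are only needed almost everywhere. By the bounds on $\Phi_t'$, the control terms, jumps included, add up to at least $-q_uU_T-q_dD_T$. Hence
\[
\Phi_T(X_T)-\Phi_0(x)\ge\int_0^T(\LL\Phi_t+\dot z_te)(X_t)\,dt+\int_0^T(\sigma\Phi_t')(X_{t-})\,dW_t-q_uU_T-q_dD_T .
\]
Both integrands are bounded, and we take expectations.

(b) Let $T_k=T\wedge\inf\{t\colon|X_t|\ge k\}$. By It\^o's formula, the expected cost on $(0,T_k]$ is at most $\lambda'T+u(X_0)-\inf_Iu$. Let $k\to\infty$ by monotone convergence.
\end{proof}

\begin{lemma}\label{L:positive}
Suppose $\Delta>0$. There are $\delta>0$ and $u\in C^1(\R)$, with $u'$ Lipschitz and compactly supported, such that:
\begin{itemize}
\item[\rm(i)] $-q_u\le u'\le q_d$ on $\R$, with strict inequalities on $(a,b)$;
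\item[\rm(ii)] $\LL u+c\ge\lambda+\ell$ almost everywhere, where $\ell=0$ on $[a,b]$, $\ell=(\pi_1-\lambda)\wedge\delta$ on $(b,\infty)$, and $\ell=(\pi_2-\lambda)\wedge\delta$ on $(-\infty,a)$.
\end{itemize}
\end{lemma}
\begin{proof}
We construct $w=su'$. On $[a,b]$ let
\begin{equation}\label{w}
w(x)=-q_us(a)+\int_a^x(\lambda-c)\,dm .
\end{equation}
Then $\LL u+c=\lambda$ there, and $w(b)=q_ds(b)$ because $\lambda=C(a,b)$. The function $q_ds-w$ is positive at $a$ and zero at $b$. By \eqref{ident} its derivative is $(\pi_1-\lambda)m'$. This is negative on an interval with right endpoint $b$ and non-negative to the left of that interval. So $w<q_ds$ on $[a,b)$. Symmetrically, $w>-q_us$ on $(a,b]$.

Since $\Delta_+>0$, we can choose first $\bar b>b$ and then $\delta\in(0,1)$ so that $c\ge\lambda+1$ on $[\bar b,\infty)$ and
\[
\bar w(x)=\int_x^{\bar b}(c-\lambda-\delta)\,dm\qquad\text{satisfies}\qquad\bar w(b)\ge q_ds(b).
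\]
Put $w=\min(q_ds,\bar w)$ on $[b,\bar b]$ and $w=0$ on $[\bar b,\infty)$. This extension is Lipschitz and $w\le q_ds$. At almost every $x>b$, the value of $\LL u+c$ is $\pi_1$, or $\lambda+\delta$, or (for $x>\bar b$) $c$. This gives (ii).

It remains to check that $\bar w+q_us\ge0$ on $[b,\bar b]$. This function is positive at both endpoints and has derivative $(\lambda+\delta-\pi_2)m'$. The set $\{\pi_2<\lambda+\delta\}$ is an interval containing $a$. So the derivative can only change sign from positive to negative, and the minimum is at an endpoint.

The extension to the left of $a$ is symmetric. We take the smaller of the two values of $\delta$.
\end{proof}

\begin{lemma}\label{L:negative}
Suppose $\Delta_+\le0$. Then:
\begin{itemize}
\item[\rm(i)] $\int_0^\infty x\,\sigma^{-2}(x)\,dx<\infty$.
\item[\rm(ii)] The diffusion reflected only at $a$ does not explode and is positive recurrent. Its hitting time $\tau_b$ of $b$ satisfies $\sup_{x\ge a}\E_x\tau_b<\infty$.
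\item[\rm(iii)] Put $\lambda'=\lambda+\Delta_+/m(a,\infty)$. Then $\lambda'>0$, and there is $u\in C^2[a,\infty)$, bounded below, with $\LL u+c=\lambda'$ and $u'(a)=-q_u$. If $\Delta_+=0$, then also $u'(b)=q_d$.
\end{itemize}
\end{lemma}
\begin{proof}
As $\Delta_+<\infty$ and $c(\infty)=\infty$, the functions $1$, $c$, $x$ and $\mu$ are $m$-integrable on $[a,\infty)$. By \eqref{ident}, $s$ has a finite limit at infinity, and
\[
q_ds(\infty)=q_ds(b)+\int_b^\infty q_d\mu\,dm=\int_b^\infty(\pi_1-\lambda)\,dm-\Delta_+>0 .
\]
Thus $s$ and $S'$ lie between two positive constants on $[a,\infty)$. This gives (i).

It also gives $S(\infty)=\infty$, which together with $m(a,\infty)<\infty$ yields non-explosion and positive recurrence. For $x\le b$ we have $\E_x\tau_b=\int_x^bS'(t)m(a,t)\,dt$. For $x>b$,
\[
\E_x\tau_b=\int_b^xS'(t)\,m(t,\infty)\,dt\le K\int_b^\infty(t-b)\,m(dt)<\infty .
\]

For (iii), the equality $\lambda=C(a,b)$ gives $\int_a^\infty(c-\lambda')\,dm=-q_us(a)$, so $\lambda'>0$. Take
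\[
u'(x)=S'(x)\int_x^\infty(c-\lambda')\,dm .
\]
This is positive for large $x$, so $u$ is bounded below. The remaining claims follow from \eqref{ident} and \eqref{Delta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:test}]
If $\Delta_+<0$, reflect only at $a$. Lemmas \ref{L:negative} and \ref{L:ito}(b) give $G\le\lambda'<\lambda$.

If $\Delta>0$, Lemma \ref{L:positive} and Lemma \ref{L:ito}(a) with $e=0$ give, for every $\eta\in\A$,
\begin{equation}\label{regret}
J_T(\eta)\ge\lambda T+\E\int_0^T\ell(X_t)\,dt-2\|u\|_\infty .
\end{equation}
Hence $G=\lambda$.

If $\Delta=0$, add $\varepsilon\min\{1,(|x|-M)^+\}$ to $c$, where $M>\max(|a|,|b|,|x_1|,|x_2|)$. This preserves Assumption \ref{A} and the values of $a,b,\lambda$. It makes $\Delta$ positive and raises $J$ by at most $\varepsilon$. So $G\ge\lambda-\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:martingale}]
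The equivalence of (c) and (d) is the theorem of \citet{Ko}. Under (c), Lemma \ref{L:negative}(i) and its mirror image give $\Delta>0$, and (a) follows from Theorem \ref{T:test}. Statement (b) is a special case of (a).

Finally, suppose that the first integral in (c) is finite. For the data in (b) we have $\lambda=b>0$, so $\Delta_+\le\int_0^\infty x\,m(dx)-q_d$. This is negative for large $q_d$, and (b) fails. The second integral is treated symmetrically.
\end{proof}

\begin{remark}\rm
Theorem 2.10 of CMO asserts $G=\lambda$ under Assumption \ref{A} alone. The proof of their verification result, Theorem 2.8, passes to the limit in $\E u(X_{T_k})$ for a function $u$ of linear growth. This step needs uniform integrability, which can fail for a strict local martingale. By Theorem \ref{T:martingale}, the conclusion $G=\lambda$ is correct whenever $\sigma$ grows at most linearly.
\end{remark}

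\section{Mean-field game problem}\label{S:mfg}
The running cost is now a continuous function $c(x,y)$, and $c(\cdot,y)$ satisfies Assumption \ref{A} for each $y$. Fix a continuous function $f$. A control $\eta^*$ is an \emph{equilibrium} if it minimizes over $\A$ the ergodic cost with running term $c(X_t,y_t)$, where $y_t=\E_xf(X_t^{\eta^*})$. If $\eta^*$ is reflection in $[a,b]$, then $(a,b)$ is called an \emph{equilibrium point}.

Write $\nu$ for the normalized restriction of $m$ to $[a,b]$. The law of the reflected diffusion converges to $\nu$ in total variation \citep[Theorem V.54.5]{RW}. We call $(a,b)$ a \emph{candidate} if it solves \eqref{foc} for the cost $c(\cdot,y)$ with $y=\nu(f)$. These are the two equations of Theorem 3.4 in CMO. For a candidate, the symbols $J$, $G$, $\lambda$, $\pi_i$ and $\Delta$ refer to this cost.

Since deviations may leave every bounded set, we need some uniformity in $x$. Put
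\[
\Theta(y,y')=\sup_x\Big|\log\frac{1+c(x,y')}{1+c(x,y)}\Big| .
\]

\begin{theorem}\label{T:mfg}
Suppose that $\Theta$ is locally bounded and that $\Theta(y,y')\to0$ as $y'\to y$, for each $y$. Then $(a,b)$ is an equilibrium point if and only if it is a candidate with $\Delta\ge0$.
\end{theorem}

The hypothesis covers both families of costs studied in CMO. For $c=|x-y|$ we have $\Theta\le|y-y'|$. For $c=g(x)h(y)$ with $h$ positive and continuous, $\Theta\le|\log h(y)-\log h(y')|$.

\begin{proof}
Let the market reflect in $[a,b]$. Then $y_t$ is bounded and tends to $y=\nu(f)$. So the ratio $(1+c(x,y_t))/(1+c(x,y))$ lies between two positive constants and tends to $1$ uniformly in $x$. It follows that each $\eta\in\A$ has the same ergodic cost, finite or not, against $y_t$ as against $y$. Hence $(a,b)$ is an equilibrium point exactly when reflection in $[a,b]$ is optimal for $c(\cdot,y)$. Apply Theorems \ref{T:alvarez} and \ref{T:test}.
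\end{proof}

\section{Examples}\label{S:examples}
In this section $\mu=0$, $\sigma$ is even, $q_u=q_d=q$ and $f(x)=x$.

\subsection{Following the market}\label{S:follow}
Let $c(x,y)=|x-y|$. A symmetric pair $(-b,b)$ has $y=0$. By \eqref{foc}, it is a candidate exactly when
\begin{equation}\label{qb}
q=\int_0^b(b-x)\,m(dx),
\end{equation}
and then $\lambda=b$. The right side is an increasing bijection of $(0,\infty)$, so each $q$ has one symmetric candidate.

If $X$ is a martingale, then $\Delta>0$ for all $q$. Otherwise put
\[
b_c=\frac1{m(0,\infty)}\int_0^\infty x\,m(dx),\qquad q_c=\int_0^{b_c}(b_c-x)\,m(dx).
\]
By \eqref{qb},
\[
\Delta=\int_b^\infty(x-b)\,m(dx)-q=m(0,\infty)\,(b_c-b).
\]
Thus $\Delta$ has the sign of $q_c-q$.

For $q\ge q_c$ the zero control is optimal and $G=b_c$. Indeed, $u'(x)=\int_0^x(b_c-|t|)\,m(dt)$ has the sign of $x$, and $\LL u+|x|=b_c$. By Lemma \ref{L:ito}(b) the zero control costs at most $b_c$. On the other hand, $G$ is non-decreasing in $q$ and equals $b_c$ at $q=q_c$ by Theorem \ref{T:test}.

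\subsection{Quadratic volatility}
Let $\sigma(x)=1+x^2$. Then $m'(x)=2(1+x^2)^{-2}=(x\arctan x)''$. Hence $m(0,\infty)=\pi/2$, $\int_0^\infty x\,m(dx)=1$, and \eqref{qb} reads $q=b\arctan b$. Therefore
\[
\Delta=1-\frac{\pi b}{2},\qquad b_c=\frac2\pi,\qquad q_c=\frac2\pi\arctan\frac2\pi\approx0.361 .
\]
The choice $b=1$, $q=\pi/4$ is the example in the introduction.

\subsection{Multiplicative cost}
Keep $\sigma(x)=1+x^2$, and let $c(x,y)=|x|(1+|y|)$ and $q>q_c$. Equation \eqref{foc} forces $a=-b$, hence $y=0$ and \eqref{qb}. The only candidate has $\Delta<0$, so there is no equilibrium point. Thus Corollary 3.8(a) of CMO also needs an additional hypothesis.

Started at $x=0$, the game does have an equilibrium outside the reflecting class. The zero control gives $y_t=0$ by symmetry, and it is optimal against this market.

\section{Approximation of Nash equilibria in the $N$-player game}\label{S:nash}
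Throughout this section $c(x,y)=|x-y|$ and $f(x)=x$. The coefficients $\mu,\sigma$ and the costs $q_u,q_d$ are general, subject to Assumption \ref{A} for each $y$. We fix a candidate $(a,b)$, let $y\in(a,b)$ be the mean of $\nu$, and write $c(x)=|x-y|$.

Let $(W^1,\dots,W^N)$ be an $N$-dimensional $\{\mathcal F_t\}$-Brownian motion, and put $n=N-1$. The state of player $i$ is driven by $W^i$. Players $2,\dots,N$ reflect in $[a,b]$, and
\[
Y_t=\frac1n\sum_{i=2}^NX^i_t-y .
\]
As in CMO, player $1$ may use any $\{\mathcal F_t\}$-adapted $\eta\in\A$. This player has state $X$ and pays
\[
V_N(\eta)=\limsup_{T\to\infty}\frac1T\E\Big(\int_0^T|X_t-y-Y_t|\,dt+q_uU_T+q_dD_T\Big).
\]
Let $V_N^*$ be the cost of reflecting in $[a,b]$. The Nash gap is
\[
\epsilon_N=V_N^*-\inf V_N(\eta),
\]
where the infimum runs over all initial positions and all $\eta\in\A$. By symmetry of the players, common reflection in $[a,b]$ is an $\epsilon$-Nash equilibrium exactly when $\epsilon\ge\epsilon_N$.

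\begin{theorem}\label{T:main}
Let $(a,b)$ be a candidate of this game.
\begin{itemize}
\item[\rm(a)] If $\Delta>0$, then $(a,b)$ is an equilibrium point and $\sqrt N\,\epsilon_N\to0$.
\item[\rm(b)] If $\Delta=0$, then $(a,b)$ is an equilibrium point and
\[
0<\liminf_{N\to\infty}\sqrt N\,\epsilon_N\le\limsup_{N\to\infty}\sqrt N\,\epsilon_N<\infty .
\]
\item[\rm(c)] If $\Delta<0$, then $(a,b)$ is not an equilibrium point and $\epsilon_N\to\lambda-G>0$.
\end{itemize}
\end{theorem}

Together with Theorem \ref{T:martingale} and Section \ref{S:follow}, this gives the following.

\begin{corollary}
If the solution of $dX=\sigma(X)\,dW$ is a martingale, then $\epsilon_N=o(N^{-1/2})$ for every candidate. Suppose instead that it is not a martingale, that $\sigma$ is even, and that $\mu=0$ and $q_u=q_d=q$. Then the symmetric candidate is in case {\rm(a)}, {\rm(b)} or {\rm(c)} according as $q<q_c$, $q=q_c$ or $q>q_c$.
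\end{corollary}

In case (a) no better general bound exists.

\begin{theorem}\label{T:slow}
Let $\omega_N$ be any positive sequence tending to $0$, and let $\sigma=1$ and $q_u=q_d=1$. There is a globally Lipschitz drift, satisfying Assumption \ref{A} for each $y$, such that $(-1,1)$ is an equilibrium point and $\epsilon_N\ge\omega_N/\sqrt N$ for all large $N$.
\end{theorem}

\subsection{Preliminaries}
Let $P_r$ be the semigroup of the diffusion reflected in $[a,b]$. By Sturm--Liouville theory, $L^2(\nu)$ has an orthonormal basis $e_0=1,e_1,\dots$ in $C^2[a,b]$ with
\[
\LL e_j=-\gamma_je_j,\qquad e_j'(a)=e_j'(b)=0,\qquad0=\gamma_0<\gamma_1<\cdots .
\]
Its linear span is dense in $C[a,b]$, and $P_re_j=\exp(-\gamma_jr)e_j$.

Let $v^2>0$ be the variance of $\nu$. As $t\to\infty$, the law of $Z_t=(X^2_t,\dots,X^N_t)$ converges to the product measure $\nu^n$ in total variation. In particular $\E Y_t\to0$ and $\E Y_t^2\to v^2/n$. By the triangle inequality,
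\begin{equation}\label{crude}
J(\eta)-\frac v{\sqrt n}\le V_N(\eta)\le J(\eta)+\frac v{\sqrt n}.
\end{equation}
With $g(x)=\operatorname{sign}(x-y)$ we have the finer expansion
\begin{equation}\label{expand}
|x-y-Y|=c(x)-g(x)Y+\rho(x,Y),\qquad0\le\rho(x,Y)\le2|Y|\one_{\{|x-y|\le|Y|\}} .
\end{equation}
If player $1$ reflects in $[a,b]$, the law of $(X_t,Z_t)$ converges to $\nu^N$. Under $\nu^N$ the middle term of \eqref{expand} has mean zero. As $\nu$ has a bounded density, $\rho$ has mean at most $K/n$. So $V_N^*$ does not depend on the initial positions, and
\begin{equation}\label{Vstar}
\lambda\le V_N^*\le\lambda+\frac Kn .
\end{equation}
The rest of the proof estimates how large a player can make the correlation between $g(X_t)$ and $Y_t$.

\subsection{The upper bound when $\Delta>0$}
Take $u$ and $\ell$ from Lemma \ref{L:positive}. By \eqref{regret},
\[
\mathcal R_T(\eta):=J_T(\eta)-\lambda T+2\|u\|_\infty+1\ \ge\ 1+\E\int_0^T\ell(X_t)\,dt .
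\]
The next lemma concerns a single player. It says that a nearly optimal control is almost uncorrelated with any bounded signal, even if the whole signal is known in advance.

\begin{lemma}\label{L:stability}
Suppose $\Delta>0$. Let $\varphi$ be bounded and continuous, or let $\varphi=g$. For each $\varepsilon>0$ there is $K$ such that
\begin{equation}\label{stab}
\E\int_0^T\theta_t\big(\varphi(X_t)-\nu(\varphi)\big)\,dt\le\varepsilon T+K\mathcal R_T(\eta)
\end{equation}
for all $T$, all $\eta\in\A$ and all $\mathcal B(\R_+)\otimes\mathcal F_0$-measurable $\theta$ with $|\theta|\le1$. The constant does not depend on the starting point or on the filtration.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the set of bounded Borel functions for which the conclusion holds. It is a linear space, since $\theta$ may be replaced by $-\theta$, and it contains the constants.

\emph{Step 1.} Let $\psi$ be bounded, continuous and zero on $[a,b]$. The function $\ell$ is bounded away from zero outside each neighbourhood of $[a,b]$. So $|\psi|\le\varepsilon+K\ell$, and
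\begin{equation}\label{outside}
\E\int_0^T|\psi(X_t)|\,dt\le\varepsilon T+K\mathcal R_T(\eta).
\end{equation}
In particular $\psi\in\mathcal V$.

\emph{Step 2.} We show that every bounded continuous extension of $e_j$, $j\ge1$, lies in $\mathcal V$. By Step 1 we may choose a convenient extension for each $\varepsilon$. Put $\gamma=\gamma_j$ and $q=\min(q_u,q_d)$. Since $e_j'(a)=e_j'(b)=0$, there is a $C^2$ extension $e$ with $e'$ compactly supported and $|e'|\le\gamma\varepsilon q$ outside $[a,b]$. The function $\psi=\LL e+\gamma e$ is then of the kind treated in Step 1. For small $\zeta>0$ put
\[
z_t=\int_0^\infty \exp(-\gamma r)\,\theta_{t+r}\,dr,\qquad\Phi_t=(1-\zeta\varepsilon)u-\zeta z_te .
\]
The process $z$ is $\mathcal F_0$-measurable, $|z|\le1/\gamma$, and $\dot z=\gamma z-\theta$.

We check that $-q_u\le\Phi_t'\le q_d$. Where $|e'|\le\gamma\varepsilon q$, this follows from the same bounds for $u'$, provided $\zeta\varepsilon<1$. The remaining points lie in a compact subset of $(a,b)$. There the bounds for $u'$ are strict, so the claim holds for a small $\zeta$ that does not depend on $\theta$.

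Since $c\ge0$, we have $c+(1-\zeta\varepsilon)\LL u\ge(1-\zeta\varepsilon)\lambda$. Also $-z_t\LL e-\dot z_te=\theta_te-z_t\psi$. Lemma \ref{L:ito}(a) therefore gives
\[
J_T(\eta)\ge(1-\zeta\varepsilon)\lambda T+\zeta\E\int_0^T\theta_te(X_t)\,dt-\frac\zeta\gamma\E\int_0^T|\psi(X_t)|\,dt-K .
\]
Divide by $\zeta$, and use \eqref{outside}, $\nu(e)=0$ and $\mathcal R_T\ge1$. We obtain \eqref{stab} for $e$ with $(\lambda+1/\gamma)\varepsilon$ in place of $\varepsilon$, which is enough.

\emph{Step 3.} Suppose that for each $\varepsilon>0$ there are $\varphi_1,\psi\in\mathcal V$ with $|\varphi-\varphi_1|\le\psi$ and $\nu(\psi)\le\varepsilon$. Applying \eqref{stab} to $\varphi_1$, and to $\psi$ with $\theta=1$, shows that $\varphi\in\mathcal V$. With $\psi$ constant, Steps 1 and 2 and the density of the span of the $e_j$ show that $\mathcal V$ contains all bounded continuous functions. With $\psi$ a narrow continuous bump around $y$, we then get $g\in\mathcal V$.
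\end{proof}

\begin{proof}[Proof of {\rm(a)} and {\rm(c)} in Theorem \ref{T:main}]
The statements about equilibrium points, in all three cases, follow from Theorem \ref{T:mfg}. By \eqref{crude} and \eqref{Vstar},
\begin{equation}\label{general}
|\epsilon_N-(\lambda-G)|\le\frac v{\sqrt n}+\frac Kn .
\end{equation}
With Theorem \ref{T:test}, this proves (c).

Let $\Delta>0$. Enlarge the filtration by adding the whole paths of $W^2,\dots,W^N$ to $\mathcal F_0$. Then $W^1$ is still a Brownian motion, every $\eta\in\A$ is still admissible, and $Y$ is $\mathcal F_0$-measurable. Fix $M>0$ and let $\theta_t$ be the projection of $\sqrt nY_t/M$ on $[-1,1]$. Then
\[
\Big|Y_t-\frac M{\sqrt n}\theta_t\Big|\le\frac{\sqrt n}MY_t^2 .
\]
By \eqref{crude} we may assume $J(\eta)<\infty$. Lemma \ref{L:stability}, with $\varphi=g$ and $\varepsilon=M^{-2}$, gives a constant $K_M$, independent of $N$, such that
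\[
\E\int_0^Tg(X_t)Y_t\,dt\le\nu(g)\int_0^T\E Y_t\,dt+\frac T{M\sqrt n}+\frac{MK_M}{\sqrt n}\mathcal R_T(\eta)+\frac{2\sqrt n}M\int_0^T\E Y_t^2\,dt .
\]
When $\sqrt n\ge MK_M$, the third term is at most $J_T(\eta)-\lambda T+K$. We insert this in \eqref{expand} and use $\rho\ge0$. For all $\eta$ and all initial positions we get
\[
V_N(\eta)\ge\lambda-\frac{1+2v^2}{M\sqrt n}.
\]
By \eqref{Vstar}, $\limsup_N\sqrt n\,\epsilon_N\le(1+2v^2)/M$. Let $M\to\infty$.
\end{proof}

\subsection{The lower bounds}
\begin{proposition}\label{P:gate}
{\rm(i)} For each $b'\in(b,\infty)$ there are $\kappa>0$ and $N_0$ such that
\[
\epsilon_N\ge\frac\kappa{\sqrt N}-\big(\pi_1(b')-\lambda\big),\qquad N\ge N_0 .
\]
These constants do not depend on the values of $\mu$ outside $[a,b]$.

\noindent{\rm(ii)} If $\Delta_+=0$, there is $\kappa>0$ such that $\epsilon_N\ge\kappa/\sqrt N$ for all large $N$.
\end{proposition}
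\begin{proof}
In case (i) put $I=[a,b']$ and $\lambda'=\pi_1(b')$. In case (ii) put $I=[a,\infty)$ and $\lambda'=\lambda$.

\emph{Step 1: the deviation.} We define two regimes on $I$.

In the \emph{open} regime the state is reflected at the finite endpoints of $I$. In case (i) it is also pushed down on $(b,b')$ at the rate $(\pi_1-\lambda)/q_d\ge0$. Its drift there is then $(\lambda-c)/q_d$, which does not involve $\mu$ outside $[a,b]$.

The \emph{closed} regime follows the open one until the hitting time $\tau_b$ of $b$, and reflects in $[a,b]$ afterwards.

Fix $H>0$. Player $1$ jumps to $b$ at time $0$. During $[kH,(k+1)H)$, $k\ge0$, the player uses the open regime if $Y_{kH}>0$ and the closed regime otherwise. Call this control $\eta$.

In case (ii), take $u$ from Lemma \ref{L:negative}(iii). In case (i), define $u'$ by \eqref{w} on $[a,b]$ and by $u'=q_d$ on $[b,b']$. This $u$ is $C^2$ because $\pi_1(b)=\lambda$, and $\LL u+c=\pi_1\le\lambda'$ on $[b,b']$. In both cases Lemma \ref{L:ito}(b) applies, so $\eta\in\A$ and
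\begin{equation}\label{free}
J(\eta)\le\lambda' .
\end{equation}

\emph{Step 2: opening the barrier raises the state.} Let $X^{\rm op}$ and $X^{\rm cl}$ follow the two regimes from $x\in I$ with the same Brownian motion. Put
\[
Q_r(x)=\E g(X^{\rm cl}_r),\qquad\Gamma_r(x)=\E g(X^{\rm op}_r)-Q_r(x).
\]
The two processes agree until $\tau_b$. We claim that $X^{\rm cl}\le X^{\rm op}$ afterwards. On $\{X^{\rm cl}>X^{\rm op}\}$ both lie in $[a,b]$, where the coefficients are Lipschitz, and $X^{\rm cl}$ is not being pushed up. So the difference $X^{\rm cl}-X^{\rm op}$ has zero local time at $0$ \citep[Lemma IX.3.3]{RY}, and the reflection terms in Tanaka's formula for its positive part are non-positive. Gronwall's lemma proves the claim. As $g$ is non-decreasing, $0\le\Gamma_r\le2$.

The stationary law of the open regime is $p\nu+(1-p)\tilde\nu$, where $0<p<1$ and $\tilde\nu$ is carried by $(b,\infty)$. By the ergodic theorem, the time averages of $\Gamma_r(b)$ tend to $(1-p)(1-\nu(g))>0$. So $\Gamma_r(b)>0$ on a set of positive Lebesgue measure.

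Moreover $\sup_I\E_x\tau_b<\infty$. In case (i) this holds because $I$ is compact, and in case (ii) by Lemma \ref{L:negative}(ii). The strong Markov property and Jensen's inequality now give, for each $\beta>0$, a constant $d_\beta$ such that
\begin{equation}\label{dbeta}
\int_0^\infty e^{-\beta r}\Gamma_r(x)\,dr=\E_x\big(e^{-\beta\tau_b}\big)\int_0^\infty e^{-\beta r}\Gamma_r(b)\,dr\ge d_\beta>0,\qquad x\in I .
\end{equation}

\emph{Step 3: the sign of $Y$ predicts its future.} Let $f_0(x)=x-y$. On $[a,b]^n$ define
\[
F_r(z)=\frac1n\sum_iP_rf_0(z_i),\qquad\xi=\one_{\{F_0>0\}} .
\]
Then $\E(Y_{t+r}\mid\mathcal F_t)=F_r(Z_t)$, and
\begin{equation}\label{Fnorm}
\nu^n(F_r)=0,\qquad\|F_r\|_{L^2(\nu^n)}\le\frac{v\,e^{-\gamma_1r}}{\sqrt n}.
\end{equation}
Put $\chi_n(r)=\sqrt n\,\nu^n(\xi F_r)$, so that $|\chi_n|\le v$. Apply the central limit theorem to $\sqrt n(F_0,F_r)$. The bound \eqref{Fnorm} gives uniform integrability, and therefore
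\[
\chi_n(r)\longrightarrow\chi(r):=\frac{\nu(f_0P_rf_0)}{v\sqrt{2\pi}}=\frac1{v\sqrt{2\pi}}\sum_{j\ge1}\nu(f_0e_j)^2e^{-\gamma_jr}.
\]
Keeping one non-zero term, we get $\chi(r)\ge\chi_*e^{-\beta r}$ for some $\chi_*,\beta>0$.

\emph{Step 4: the correlation.} Let $k\ge1$ and $0\le r<H$. Given $\mathcal F_{kH}$, the variables $X_{kH+r}$ and $Y_{kH+r}$ are independent. Hence
\begin{equation}\label{split}
\E\big(g(X_{kH+r})Y_{kH+r}\big)=\E\big(Q_r(X_{kH})F_r(Z_{kH})\big)+\E\big(\Gamma_r(X_{kH})(\xi F_r)(Z_{kH})\big).
\end{equation}
Likewise, $X_{kH}$ and $Z_{kH}$ are independent given $\mathcal F_{(k-1)H}$. So for bounded Borel $\varphi$ and $F$,
\[
\E\big(\varphi(X_{kH})F(Z_{kH})\big)=\E\big(\varphi(X_{kH})\,(P_H^{\otimes n}F)(Z_{(k-1)H})\big).
\]
Products of the $e_j$ diagonalize the product semigroup, so its spectral gap is $\gamma_1$ for every $n$. Consequently
\[
\big|\E\big(\varphi(X_{kH})F(Z_{kH})\big)-\nu^n(F)\E\varphi(X_{kH})\big|
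\le\|\varphi\|_\infty\Big(e^{-\gamma_1H}\|F\|_{L^2(\nu^n)}+\|F\|_\infty\,o_k(1)\Big).
\]
Here $o_k(1)$ comes from the total variation distance between the law of $Z_{(k-1)H}$ and $\nu^n$. It tends to $0$ as $k\to\infty$ with $n$ and $H$ fixed.

Apply this estimate to both terms of \eqref{split}, using \eqref{Fnorm}, $|Q_r|\le1$, $|\Gamma_r|\le2$ and $|F_r|\le b-a$. Uniformly in $r$ we obtain
\[
\sqrt n\,\E\big(g(X_{kH+r})Y_{kH+r}\big)\ge\chi_n(r)\E\Gamma_r(X_{kH})-3v\,e^{-\gamma_1(H+r)}-o_k(1).
\]
Integrate over $r\in[0,H)$, and use $0\le\Gamma_r\le2$ and \eqref{dbeta}:
\begin{multline*}
\sqrt n\int_{kH}^{(k+1)H}\E\big(g(X_t)Y_t\big)\,dt\\
\ge\chi_*d_\beta-\frac{2\chi_*}\beta e^{-\beta H}-\frac{3v}{\gamma_1}e^{-\gamma_1H}-2\int_0^H|\chi_n-\chi|\,dr-o_k(1).
\end{multline*}
Choose $H$, independently of $n$, so that the two exponential terms add up to at most $\chi_*d_\beta/4$. By dominated convergence, the term with $|\chi_n-\chi|$ is at most $\chi_*d_\beta/4$ for large $n$. Averaging over $k$ gives, for such $n$,
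\begin{equation}\label{gain}
\liminf_{T\to\infty}\frac1T\int_0^T\E\big(g(X_t)Y_t\big)\,dt\ge\frac{\chi_*d_\beta}{2H\sqrt n}.
\end{equation}

\emph{Step 5: the remainder.} For small $h>0$, take $\psi$ with $\psi'$ continuous, piecewise linear and supported in $(a,b)$, such that $|\psi'|\le1$, $\psi''=1/h$ on $(y-h,y+h)$, and $|\psi''|\le K$ elsewhere. Then
\[
\LL\psi\ge\frac1{Kh}\one_{\{|x-y|\le h\}}-K\qquad\text{a.e.},
\]
where $K$ depends only on $a,b$ and the coefficients on $[a,b]$. After time $0$ the control does not act in $(a,b)$. So It\^o's formula shows that $\E\int_0^T\LL\psi(X_t)\,dt$ is bounded in $T$. Hence
\[
\limsup_{T\to\infty}\frac1T\int_0^T\P(|X_t-y|\le h)\,dt\le Kh .
\]
By \eqref{expand}, $\rho(x,Y)\le2|Y|\one_{\{|x-y|\le h\}}+2Y^2/h$. The Cauchy--Schwarz inequality and the choice $h=n^{-1/3}$ give
\begin{equation}\label{rest}
\limsup_{T\to\infty}\frac1T\int_0^T\E\rho(X_t,Y_t)\,dt\le\frac{2v\sqrt{Kh}}{\sqrt n}+\frac{2v^2}{nh}\le Kn^{-2/3}.
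\end{equation}

Combining \eqref{expand}, \eqref{free}, \eqref{gain} and \eqref{rest}, we find for large $n$
\[
V_N(\eta)\le\lambda'-\frac{\chi_*d_\beta}{2H\sqrt n}+Kn^{-2/3}.
\]
Since $V_N^*\ge\lambda$, both bounds follow with $\kappa=\chi_*d_\beta/(4H)$. In case (i), the laws of the two regimes and of $Z$ do not involve $\mu$ outside $[a,b]$. Neither, therefore, do $\kappa$ and $N_0$.
\end{proof}

\begin{proof}[Proof of {\rm(b)} in Theorem \ref{T:main}]
Here $G=\lambda$, so the upper bound follows from \eqref{general}. By symmetry we may assume $\Delta_+=0$. The lower bound is then Proposition \ref{P:gate}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:slow}]
Let $\vartheta\colon[0,\infty)\to[0,\infty)$ be strictly increasing, unbounded and $1$-Lipschitz, with $\vartheta(0)=0$. Put
\[
\mu(x)=0\quad(x\le1),\qquad\mu(x)=1-x+\vartheta(x-1)\quad(x>1).
\]
Then $\mu$ is Lipschitz and non-increasing, and $x+\mu(x)$ is an increasing bijection of $\R$. Hence Assumption \ref{A} holds for every $y$, with $x_1=x_2=y$.

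The pair $(-1,1)$ is a candidate with $y=0$ and $\lambda=1$. It is an equilibrium point by Theorems \ref{T:martingale} and \ref{T:mfg}. Moreover $\pi_1(1+h)-\lambda=\vartheta(h)$ for $h\ge0$.

Proposition \ref{P:gate}(i) with $b'=1+1/j$ gives constants $\kappa_j>0$ and $N_j$, \emph{independent of $\vartheta$}, such that
\[
\epsilon_N\ge\frac{\kappa_j}{\sqrt N}-\vartheta(1/j),\qquad N\ge N_j .
\]
Enlarge the $N_j$ so that they increase strictly and $\omega_N\le\kappa_j/2$ for $N\ge N_j$. Choose a strictly decreasing sequence $t_j$ with
\[
0<t_j\le\min\Big\{\frac{\kappa_j}{2\sqrt{N_{j+1}}},\ \frac1{j(j+1)}\Big\}.
\]
Let $\vartheta$ interpolate linearly the values $\vartheta(1/j)=t_j$, with $\vartheta(0)=0$ and slope $1$ on $[1,\infty)$. This function has all the properties required above. For $N_j\le N<N_{j+1}$ we get
\[
\epsilon_N\ge\frac{\kappa_j}{2\sqrt N}\ge\frac{\omega_N}{\sqrt N}.\qedhere
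\]
\end{proof}

\begin{remark}\rm
The lower bounds in Theorems \ref{T:main}(b) and \ref{T:slow} rely on observing the other players, which the class $\A$ allows. Suppose $\Delta\ge0$ and $X$ is independent of $Y$. Then $\E(g(X_t)Y_t)\to0$, so \eqref{expand} gives $V_N(\eta)\ge J(\eta)\ge\lambda$. By \eqref{Vstar}, such a deviation gains at most $K/n$. Lemma 5.3 of CMO notes that their convexity argument fails without independence. Theorem \ref{T:main}(b) shows that dependence does change the order of the gap.
\end{remark}

\end{document}
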